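\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\AC}{\mathrm{AC}^0}
\newcommand{\grow}{\mathsf{grow}}
\newcommand{\prune}{\mathsf{prune}}
\newcommand{\FC}{\mathit{FC}}
\newcommand{\intrep}{\mathsf{intRep}}

\title{A Short Proof of the Marconi--Rosati Data Complexity\\ Classification for Tuple-Deletion Repairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marconi and Rosati determined the data complexity of weak consistency, repair checking and entailment of unions of conjunctive queries under tuple-deletion semantics, for disjunctive embedded dependencies with inequalities and six subclasses. We give a short proof of their entire classification that assumes no earlier result on repairs. The lower bounds come from one encoding of Boolean circuits, read in two directions, and one small encoding of CNF formulas. The upper bounds, including first-order rewritability, come from elementary properties of ground rules.
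\end{abstract}

\section{Introduction}

When a database violates its constraints, \emph{consistent query answering} \cite{ABC99} evaluates queries over its \emph{repairs}. Under \emph{tuple-deletion semantics}, these are its maximal consistent subsets.

Marconi and Rosati \cite{MR22} studied this semantics for \emph{disjunctive embedded dependencies with inequalities}, for the \emph{linear}, \emph{acyclic} and \emph{forward-deterministic (FDET)} subclasses, and for their pairwise intersections. They asked the following questions:
\begin{enumerate}
\item[(1)] \emph{weak consistency}: does a given subset lie in some repair?
\item[(2)] \emph{repair checking}: is a given subset a repair?
\item[(3)] \emph{IntRep-entailment}: does a query hold in the intersection of the repairs?
\item[(4)] \emph{AllRep-entailment}: does a query hold in each repair?
\end{enumerate}
For a query consisting of one fact, (3) and (4) are the same problem, called \emph{instance checking}. Their main result is the following.

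\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & Weak & Repair & Instance & IntRep & AllRep\\
Dependencies & consistency & checking & checking & entailment & entailment\\
\hline
Acyclic, linear & in $\AC$ & in $\AC$ & in $\AC$ & in $\AC$ & in $\AC$\\
FDET, linear & NL & NL & NL & NL & NL\\
Acyclic, FDET & in $\AC$ & in $\AC$ & in $\AC$ & in $\AC$ & coNP\\
Linear & PTIME & PTIME & PTIME & PTIME & PTIME\\
FDET & PTIME & PTIME & coNP & coNP & coNP\\
Acyclic & NP & in $\AC$ & coNP & coNP & coNP\\
All & NP & coNP & $\Pi^p_2$ & $\Pi^p_2$ & $\Pi^p_2$\\
\hline
\end{tabular}
\caption{The classification of \cite{MR22}. Entries other than ``in $\AC$'' denote completeness.}
\label{tab}
\end{table}

\begin{theorem}[\cite{MR22}]\label{thm:main}
The data complexity of these problems is as in Table~\ref{tab}:
\begin{enumerate}
\item[(i)] Each upper bound holds for every fixed finite set $\Sigma$ of dependencies in the class and every fixed safe Boolean union of conjunctive queries with inequalities. In the rows that mention FDET, inputs are restricted to databases for which $\Sigma$ is FDET. The problems marked ``in $\AC$'' are first-order definable.
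\item[(ii)] Each other entry is hard, under logspace reductions, for a fixed set of single-head dependencies without inequalities and, where relevant, a fixed one-atom query. In the row ``FDET'' the dependencies can also be taken to be full.
\end{enumerate}
\end{theorem}

The original proof uses seven reductions, four hardness theorems from \cite{CM05,AK09}, and five explicit first-order rewritings. We shorten it in two ways.
\begin{itemize}
\item We store a circuit in a single relation, and wire its output back to its constant input $1$. Read from the output towards the inputs, this relation gives every lower bound for linear FDET, linear and arbitrary dependencies, from NL up to $\Pi^p_2$. Read in the opposite direction, it gives the FDET row. One encoding of CNF formulas covers the acyclic cases. The four imported theorems are no longer needed.
\item We ground the dependencies once and work with two first-order operators on sets of facts. Acyclicity bounds the number of times either must be iterated. This replaces the recursive, unification-based rewritings and their correctness proofs.
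\end{itemize}

Section~\ref{sec:rw} credits earlier work, and Sections~\ref{sec:pre} and~\ref{sec:rep} fix the definitions. Section~\ref{sec:lb} proves part (ii) of the theorem, and Sections~\ref{sec:wc}--\ref{sec:qe} prove part (i).

\section{Related work}\label{sec:rw}

The closest work is \cite{MR22}. The characterizations behind our upper bounds all appear there: the unique repair in the linear case, the forward closure, the one-fact test for acyclic repair checking, and the bounded witnesses for acyclic FDET dependencies. We prove each of them again. The sequel \cite{MR24} treats further classes, and obtains rewritings for classes of full dependencies from query rewriting algorithms for existential rules.

Several ingredients are older. Ground rules and their consequence operator were used for universal constraints by Staworko and Chomicki \cite{SC10}. Uniqueness of the repair was shown for inclusion dependencies in \cite{CM05} and for linear tuple-generating dependencies in \cite{CFK12}. PTIME-hardness of repair checking for full dependencies is due to \cite{AK09}.

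Our reductions also use known devices. Chomicki and Marcinkowski \cite{CM05} use a cycle of inclusions to make the empty set a repair exactly when a formula is unsatisfiable, and they encode CNF formulas with one fact per literal occurrence. Hannula and Hella \cite{HH19} prove NL- and PTIME-completeness results for unary inclusion dependencies, such as our $\tau_1,\tau_2$. Our $\tau_3$ is the rule of Cook's path systems \cite{C74}. Letting universal literals support themselves, while existential ones depend on the whole formula, is familiar from skeptical reasoning in abstract argumentation \cite{DB02}. Mahmood et al.\ \cite{M24,M26} relate that setting to repairs and prove corresponding NP- and $\Pi^p_2$-completeness results. Our contribution is a common encoding in which these devices serve many entries of the table at once.

\section{Preliminaries}\label{sec:pre}

\subsection{Databases, dependencies and queries}

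Fix a finite schema. A \emph{database} is a finite set of \emph{facts} (ground atoms), never including the special nullary atom $\bot$. A \emph{conjunction} consists of atoms and inequalities over variables and constants. A \emph{UCQ} is a finite disjunction of formulas $\exists\bar y\,\gamma$, where $\gamma$ is a conjunction and each variable of $\bar y$ occurs in an atom of $\gamma$. A \emph{query} is a UCQ without free variables. A \emph{dependency} is a sentence
\[
\forall\bar x\,(\gamma\to Q),
\]
where the \emph{body} $\gamma$ is a conjunction with at least one atom, the \emph{head} $Q$ is a UCQ, and each variable of $\bar x$ occurs in an atom of $\gamma$.

An \emph{instantiation} of a conjunction in a database $\D$ maps its variables to constants so that its atoms belong to $\D$ and its inequalities hold. The resulting set of facts is an \emph{image}. The images of a query are those of its conjunctions. A query holds in $S\subseteq\D$ iff $S$ contains one of its images in $\D$. In particular, queries are monotone.

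We omit quantifiers when writing dependencies. Each underscore is a fresh variable, universal in a body and existential in a head.

\subsection{Subclasses of dependencies}

A dependency is \emph{linear} if its body has one atom, \emph{full} if it has no existential variable, and \emph{single-head} if its head has one disjunct, with one atom. A set $\Sigma$ of dependencies is \emph{FDET for $\D$} if, for each dependency and each instantiation of its body in $\D$, the instantiated head has at most one image in $\D$. Full single-head dependencies are thus FDET for all databases.

The graph $G(\Sigma)$ has an edge from $\tau$ to $\tau'$ when a predicate occurs both in the head of $\tau$ and in the body of $\tau'$. We call $\Sigma$ \emph{acyclic} if $G(\Sigma)$ has no cycle or loop.

\subsection{Complexity classes}\label{sec:cc}

We use two standard facts: a fixed first-order (FO) sentence can be evaluated in $\AC$, and hence in logarithmic space \cite{AHV95}; and NL is closed under complement \cite{I88,S88}.

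A \emph{circuit} $C$ is a list of \emph{nodes}. It begins with the constants $0,1$, continues with the two literals $v,\bar v$ of each variable, and ends with \emph{gates} $g=a\wedge b$ or $g=a\vee b$, where $a,b$ are earlier nodes. One gate $o$ is the output. The variables are partitioned into two possibly empty sets $X$ and $Y$. An \emph{assignment} is a set containing exactly one literal of each variable. It \emph{satisfies} $C$ if it makes $o$ true. Under logspace reductions:
\begin{enumerate}
\item[(H1)] evaluating variable-free circuits with only $\wedge$-gates is NL-hard;
\item[(H2)] evaluating variable-free circuits is PTIME-hard \cite{G77};
\item[(H3)] satisfiability is NP-hard, already for CNF formulas \cite{C71};
\item[(H4)] deciding $\forall X\exists Y\,C$ is $\Pi^p_2$-hard \cite{S76}.
\end{enumerate}
Item (H1) restates the NL-hardness of directed reachability \cite{J75}. By time-stamping its vertices, we may take the graph to be acyclic and topologically ordered. Replace the target by $0$, and every other vertex by the conjunction of $1$ and its successors. The source is then false iff it reaches the target. Since NL and PTIME are closed under complement, (H1) and (H2) hold whether we ask for a true or a false output.

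\section{Repairs and decision problems}\label{sec:rep}

Fix $\Sigma$. A subset $S$ of a database $\D$ is \emph{consistent} if $S\models\Sigma$, and \emph{weakly consistent} if it is contained in a consistent subset of $\D$. A \emph{repair} is a maximal consistent subset of $\D$. One exists because $\emptyset$ is consistent. We write $\intrep$ for the intersection of all repairs. Weak consistency and repair checking take $\D$ and $S$ as input. The entailment problems take only $\D$, the query $Q$ being fixed.

\medskip\noindent\textbf{Ground rules.}
Each dependency, together with an instantiation of its body in $\D$, gives a \emph{rule} $r$. The \emph{body} $B_r$ is the corresponding image, which is nonempty. The \emph{heads} of $r$ are the images in $\D$ of the instantiated head. If there are none, $r$ is \emph{headless}. A set $S\subseteq\D$ \emph{violates} $r$ if it contains $B_r$ but contains no head of $r$. Thus $S$ is consistent iff it violates no rule.

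The \emph{fact graph} on $\D$ has an arc $\alpha\to\beta$ whenever $\alpha$ is in the body and $\beta$ is in a head of the same rule. Put $h=|\Sigma|$. The three restrictions have the following effects.
\begin{itemize}
\item \emph{Linear:} every body is a single fact.
\item \emph{FDET:} every rule has at most one head.
\item \emph{Acyclic:} every walk in the fact graph has at most $h$ arcs, since the dependencies behind its successive arcs form a walk in $G(\Sigma)$.
\end{itemize}

\noindent\textbf{Definability.}
A property or subset of $\D$ is \emph{definable} if it is expressed by FO formulas depending only on the schema, $\Sigma$ and $Q$. As in \cite{MR22}, an input subset $S$ is stored in auxiliary copies of the predicates.

Definitions may quantify over facts, rules and heads. Indeed, a fact is specified by a predicate and a tuple in it; a rule by a dependency and a tuple satisfying its body; and a head of that rule by a disjunct and a tuple satisfying that disjunct's conjunction. In each case the first component ranges over a fixed finite set. An existential quantifier therefore becomes a finite disjunction of ordinary quantifier blocks. These are guarded by atoms of $\D$, so the result is domain independent. Membership in a body, in a head, or in an explicitly listed set of facts is a Boolean combination of equalities.

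In particular, ``$S$ is consistent'' and ``$\Sigma$ is FDET for $\D$'' are definable. Definitions can be composed, by substituting the formulas for a definable set in place of the auxiliary predicates.

\section{Lower bounds}\label{sec:lb}

We use the nodes of a circuit $C$ as database constants, with the same names $0,1,o$ in every circuit. The set $E$ consists of the following facts, where $\bar\ell$ is the complement of the literal $\ell$.
\[
\begin{array}{l|l}
\text{node} & \text{its facts}\\ \hline
0 & \text{none}\\
1 & e=N(1,o,o,0)\\
\text{literal $\ell$ over $X$} & N(\ell,\ell,\ell,\bar\ell)\\
\text{literal $\ell$ over $Y$} & N(\ell,1,1,\bar\ell)\\
g=a\wedge b & N(g,a,b,0)\\
g=a\vee b & N(g,a,a,0),\ N(g,b,b,0)
\end{array}
\]
Under any assignment,
\begin{equation}\label{eq:gate}
\text{a gate $g$ is true iff it has a fact $N(g,a,b,0)$ with $a$ and $b$ true.}
\end{equation}
For an assignment $A$, let $E_A$ be $E$ without the facts of the literals outside $A$. Since $0$ has no fact, the dependency
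\[
\tau_0:\quad N(\_,\_,\_,w)\wedge N(w,\_,\_,\_)\to\bot
\]
holds in a subset of $E$ iff that subset lies in some $E_A$. If $C$ has no variables, then $E_A=E$ and $\tau_0$ can be dropped.

\subsection{Linear dependencies and arbitrary dependencies}

We first read the circuit backwards: a node can be kept only if its inputs are kept.

\begin{theorem}\label{thm:back}
Weak consistency, repair checking and instance checking are NL-hard for linear FDET dependencies and PTIME-hard for linear dependencies. For arbitrary dependencies they are NP-hard, coNP-hard and $\Pi^p_2$-hard, respectively.
\end{theorem}

\begin{proof}
Take $\D=E$ and $\Sigma=\{\tau_0,\tau_1,\tau_2\}$, where
\[
\tau_1:\ N(\_,y,\_,\_)\to N(y,\_,\_,\_),\qquad
\tau_2:\ N(\_,\_,z,\_)\to N(z,\_,\_,\_).
\]
We make two observations about an assignment $A$.

First, if $S\subseteq E_A$ is consistent, then every node with a fact in $S$ is true under $A$. This is clear for constants and literals, and follows for gates by induction from $\tau_1,\tau_2$ and~\eqref{eq:gate}. In particular, if $e\in S$, then $o$ has a fact in $S$ and $A$ satisfies $C$.

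Second, suppose that $A$ satisfies $C$, and let
\[
M_A=\{N(g,a,b,w)\in E_A \mid a\text{ and }b\text{ are true under }A\}.
\]
This set contains $e$, the fact of each true literal and, by~\eqref{eq:gate}, a fact of each true gate. Hence it is consistent. By $\tau_1,\tau_2$ and the first observation, it contains every consistent subset of $E_A$.

We deduce three equivalences.

\smallskip
(a) \emph{$\{e\}$ is weakly consistent iff $C$ is satisfiable.} Every consistent set lies in some $E_A$, so the two observations give the two directions.

\smallskip
(b) \emph{If $X=\emptyset$, then $\emptyset$ is a repair iff $C$ is unsatisfiable.} Let $S$ be nonempty and consistent. By $\tau_1$, the earliest node with a fact in $S$ is neither a gate nor a literal over $Y$. It is therefore $1$, so $e\in S$. Now apply (a).

\smallskip
(c) \emph{$e$ is in every repair iff $\forall X\exists Y\,C$.} Suppose that $e$ is in every repair, and fix an assignment of $X$. The facts of its literals form a consistent set, which extends to a repair. This repair contains $e$ and lies in some $E_A$. So $A$ satisfies $C$ and extends the given assignment. Conversely, suppose $\forall X\exists Y\,C$, and let $S\subseteq E_A$ be consistent with $e\notin S$. By $\tau_1$, no literal over $Y$ has a fact in $S$. We can thus change $A$ on $Y$ so that it satisfies $C$, while keeping $S\subseteq E_A$. Then $S\subsetneq M_A$, so $S$ is not a repair.

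\smallskip
With (H3) and (H4), this settles arbitrary dependencies. If $C$ has no variables, each of (a)--(c) determines its value, and only the linear dependencies $\tau_1,\tau_2$ are needed. So (H2) applies. If moreover all gates are $\wedge$-gates, each node has at most one fact. Then $\{\tau_1,\tau_2\}$ is FDET for $E$, and (H1) applies.
\end{proof}

\subsection{FDET dependencies}

We now read the same facts forwards: a node must be marked if its inputs are marked.

\begin{theorem}\label{thm:forw}
For full single-head dependencies, weak consistency and repair checking are PTIME-hard, and instance checking is coNP-hard.
\end{theorem}

\begin{proof}
Let $X=\emptyset$. Take $\D=E\cup\{T(g)\mid g\text{ a node},\ g\neq o\}$ and $\Sigma=\{\tau_0,\tau_3,\tau_4\}$, where
\[
\tau_3:\ N(x,y,z,\_)\wedge T(y)\wedge T(z)\to T(x),\qquad
\tau_4:\ T(x)\to T(1).
\]
We claim that \emph{$E_A\cup\{T(1)\}$ is weakly consistent iff $A$ does not satisfy $C$.} By $\tau_3$ and induction along the circuit, a consistent superset contains $T(g)$ for every true node $g$. Since $T(o)\notin\D$, the output must be false. Conversely, if the output is false, then $E_A\cup\{T(g)\mid g\text{ true}\}$ lies in $\D$ and is consistent by~\eqref{eq:gate}.

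By $\tau_4$ and $\tau_0$, the consistent sets that omit $T(1)$ are exactly the subsets of the sets $E_A$. No $E_A$ properly contains another. By the claim, \emph{the repairs that omit $T(1)$ are exactly the sets $E_A$ such that $A$ satisfies $C$.}

Thus $T(1)$ is in every repair iff $C$ is unsatisfiable. If $C$ has no variables, then $E\cup\{T(1)\}$ is weakly consistent iff $C$ is false, and $E$ is a repair iff $C$ is true. Apply (H3) and (H2).
\end{proof}

\subsection{Acyclic dependencies}

\begin{theorem}\label{thm:acyc}
For acyclic dependencies, weak consistency is NP-hard and instance checking is coNP-hard. For acyclic FDET dependencies, AllRep-entailment is coNP-hard.
\end{theorem}

\begin{proof}
Given a CNF formula, let $\D$ contain $L(c,v,1)$ for each literal $v$ of a clause $c$, and $L(c,v,0)$ for each literal $\bar v$ of $c$. Add $K(c)$ and $F(c)$ for each clause, and a nullary fact $U$. Let $\Sigma$ be the acyclic set
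\[
\begin{array}{ll}
\tau_5:\ L(\_,v,0)\wedge L(\_,v,1)\to\bot, \qquad & \tau_7:\ K(c)\to L(c,\_,\_),\\
\tau_6:\ L(c,\_,\_)\wedge F(c)\to\bot, & \tau_8:\ U\to F(\_).
\end{array}
\]
A \emph{cover} is a set of $L$-facts of $\D$ that satisfies $\tau_5$ and mentions every clause. A cover exists iff the formula is satisfiable.

By $\tau_5$ and $\tau_7$, a consistent set containing all $K$-facts contains a cover. Conversely, a cover together with all $K$-facts is consistent. So weak consistency is NP-hard.

Next, some repair has no $F$-fact iff a cover exists. Indeed, a cover extends to a repair, which has no $F$-fact by $\tau_6$. Conversely, the $L$-facts of a repair without $F$-facts mention every clause $c$, since otherwise $F(c)$ could be added. Hence $\exists x\,F(x)$ is AllRep-entailed iff the formula is unsatisfiable. This argument applies unchanged to the $L$- and $F$-facts alone with the acyclic FDET set $\{\tau_5,\tau_6\}$, which proves the last assertion.

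Finally, by $\tau_8$ and maximality, a repair for $\Sigma$ contains $U$ iff it contains an $F$-fact. So $U$ is in every repair iff the formula is unsatisfiable.
\end{proof}

Instance checking is a special case of both entailment problems. Theorems~\ref{thm:back}--\ref{thm:acyc} therefore give every lower bound in Table~\ref{tab}. All of $\tau_0,\dots,\tau_8$ are single-head and free of inequalities, so Theorem~\ref{thm:main}(ii) is proved.

\section{Checking weak consistency}\label{sec:wc}

A violated rule can be satisfied by adding a head or by deleting its body. This suggests two definable operators on subsets of $\D$:
\begin{align*}
\grow(S)&=S\cup\bigcup\{H\mid H\text{ is a head of a rule $r$ with }B_r\subseteq S\},\\
\prune(S)&=S\setminus\bigcup\{B_r\mid S\text{ violates }r\}.
\end{align*}
Let $\FC(S)$ be the limit of iterating $\grow$ from $S$, and $\D^*$ the limit of iterating $\prune$ from~$\D$.

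\begin{lemma}\label{lem:iter}
Both limits are computable in polynomial time. If $\Sigma$ is acyclic, both are reached within $h+1$ rounds, and hence are definable.
\end{lemma}

\begin{proof}
Each round takes polynomial time, and at most $|\D|$ rounds change the set. Suppose that a rule adds or deletes a fact in round $i\geq2$. It did not do so in round $i-1$. In the case of $\grow$, a fact of its body must therefore have been added in round $i-1$. In the case of $\prune$, a fact of one of its heads must have been deleted in round $i-1$. By induction, a fact added in round $i$ ends a walk with $i-1$ arcs in the fact graph, and a fact deleted in round $i$ starts one. For acyclic $\Sigma$ this gives $i\leq h+1$.
\end{proof}

\begin{lemma}\label{lem:lim}
(a) If $\Sigma$ is FDET for $\D$, then $S\subseteq\D$ is weakly consistent iff $\FC(S)$ does not contain the body of a headless rule.
(b) If $\Sigma$ is linear, then $\D^*$ is the only repair.
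\end{lemma}

\begin{proof}
(a) As each rule has at most one head, the monotone operator $\grow$ fixes every consistent set. So a consistent superset of $S$ contains $\FC(S)$, and it cannot contain the body of a headless rule. Conversely, $\FC(S)$ contains $S$ and can violate only headless rules.

(b) The set $\D^*$ is consistent, since it is fixed by $\prune$ and bodies are nonempty. Let $S$ be consistent and $S\subseteq V\subseteq\D$. A rule violated by $V$ has no head contained in $S$, so its single body fact is not in $S$. Thus $S\subseteq\prune(V)$. By induction, $S\subseteq\D^*$.
\end{proof}

\begin{theorem}\label{thm:wc}
Weak consistency is in NP. It is in PTIME for FDET dependencies, and definable for acyclic FDET dependencies.
\end{theorem}

\begin{proof}
In general, guess a consistent superset. In the other cases, use Lemmas~\ref{lem:lim}(a) and~\ref{lem:iter}.
\end{proof}

The same lemmas settle the three linear rows entirely.

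\begin{theorem}\label{thm:lin}
For linear dependencies, all five problems are in PTIME. They are definable if $\Sigma$ is also acyclic, and in NL if $\Sigma$ is also FDET for $\D$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lim}(b), the problems ask whether $S\subseteq\D^*$, whether $S=\D^*$, or whether $\D^*\models Q$. These are FO conditions on $\D^*$, so Lemma~\ref{lem:iter} gives the first two claims.

In the linear FDET case, $\FC(\{\alpha\})$ is the set of facts reachable from $\alpha$ in the fact graph, which is definable. By both parts of Lemma~\ref{lem:lim}, a fact $\alpha\in\D$ lies outside $\D^*$ iff it reaches the body of a headless rule. So both membership and non-membership in $\D^*$ are in NL. We can then evaluate a fixed FO condition in NL, by cycling through the values of its variables and guessing and verifying the answer to each membership test.
\end{proof}

\section{Repair checking}\label{sec:rc}

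\begin{theorem}\label{thm:rc}
Repair checking is in coNP. It is in PTIME for FDET dependencies, and definable for acyclic dependencies.
\end{theorem}

\begin{proof}
Consistency is definable, so assume that $S$ is consistent. It fails to be a repair iff there is a consistent $V$ with $S\subsetneq V\subseteq\D$. This gives the coNP bound. Equivalently, $S\cup\{\alpha\}$ is weakly consistent for some $\alpha\in\D\setminus S$. With Theorem~\ref{thm:wc}, this gives the FDET bound.

Let $\Sigma$ be acyclic, and suppose that such a $V$ exists. The fact graph has no cycle, so some $\alpha\in V\setminus S$ has no arc into $V\setminus S$. We show that $S\cup\{\alpha\}$ is consistent. Take a rule $r$ with $B_r\subseteq S\cup\{\alpha\}$. If $\alpha\notin B_r$, then $S$ contains a head of $r$. Otherwise, $V$ contains a head of $r$, and this head lies in $S$ by the choice of $\alpha$.

Hence, in the acyclic case, $S$ is a repair iff $S\cup\{\alpha\}$ is inconsistent for every $\alpha\in\D\setminus S$. This condition is definable.
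\end{proof}

\section{Query entailment}\label{sec:qe}

\subsection{Arbitrary, FDET and acyclic dependencies}

\begin{theorem}\label{thm:qe}
Both entailment problems are in $\Pi^p_2$. They are in coNP for FDET dependencies and for acyclic dependencies.
\end{theorem}

\begin{proof}
AllRep-entailment fails iff some repair falsifies $Q$. IntRep-entailment fails iff the intersection of some nonempty list of at most $|\D|+1$ repairs falsifies $Q$. Such a list suffices because $Q$ is monotone. Conversely, $\intrep$ itself is such an intersection: take any repair and, for each fact of $\D\setminus\intrep$, a repair omitting it.

To refute entailment, guess these sets and check that they are repairs. By Theorem~\ref{thm:rc}, an NP oracle suffices for the checks in general, and polynomial time suffices in the two special cases.
\end{proof}

\subsection{Acyclic FDET dependencies}

\begin{theorem}\label{thm:af}
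For acyclic FDET dependencies, the set $\intrep$ is definable. Hence so are IntRep-entailment and instance checking.
\end{theorem}

\begin{proof}
Let $k\geq1$ bound the number of atoms in the body of a dependency of $\Sigma$. We show that a fact $\alpha\in\D$ lies outside $\intrep$ iff
\begin{quote}
some $S\subseteq\D$ with $|S|\leq k^{h+2}$ is weakly consistent, while $S\cup\{\alpha\}$ is not.
\end{quote}
This condition quantifies over boundedly many facts, so it is definable by Theorem~\ref{thm:wc}.

If such an $S$ exists, any repair containing it omits $\alpha$. Conversely, let $R$ be a repair omitting $\alpha$. Then $R\cup\{\alpha\}$ is not weakly consistent. By Lemmas~\ref{lem:iter} and~\ref{lem:lim}(a), $\grow^{h+1}(R\cup\{\alpha\})$ contains the body $B$ of a headless rule, and $|B|\leq k$. Each fact present after a round was either present before it or produced by at most $k$ facts present before it. Tracing $B$ back through the $h+1$ rounds gives $V\subseteq R\cup\{\alpha\}$ with $|V|\leq k^{h+2}$ and $B\subseteq\FC(V)$. Put $S=V\setminus\{\alpha\}$. Then $S\subseteq R$ is weakly consistent, while $S\cup\{\alpha\}\supseteq V$ is not.
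\end{proof}

Theorem~\ref{thm:lin} gives the upper bounds in the three linear rows of Table~\ref{tab}. In the other rows, Theorem~\ref{thm:wc} gives the first column, Theorem~\ref{thm:rc} the second, and Theorems~\ref{thm:qe} and~\ref{thm:af} the last three. This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}

We have derived the classification of \cite{MR22} from standard complexity theory, using nine fixed dependencies for the lower bounds and two operators on ground rules for the upper bounds.

The proof also shows where the query language matters. Theorem~\ref{thm:qe} uses monotonicity of $Q$ for IntRep-entailment. By the proof of Theorem~\ref{thm:forw}, IntRep-entailment of the sentence $\neg T(1)$ is NP-hard for FDET dependencies. Extending that coNP bound to all domain-independent FO queries, as suggested in the closing remarks of \cite{MR22}, would therefore imply $\mathrm{NP}=\mathrm{coNP}$. This does not affect Table~\ref{tab}.

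\end{document}
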